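# Computing proximal points when both values and subgradients are inexact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the proximal point of a Lipschitz convex function on $\mathbb R^n$ can be located when function values have worst-case error $\nu$ and subgradients have worst-case error $\varepsilon$. For polynomially many oracle calls and large $n$, our upper and lower bounds agree up to logarithmic factors, for both deterministic and randomized algorithms. Up to these factors, the best accuracy is obtained by discarding one of the two kinds of information. We give a deterministic method that uses only values and has objective error $O(n^2\nu)$. At high accuracy the exponent $2$ cannot be lowered, although randomized methods are known to achieve $O(n\nu)$. Consequently, there are error levels at which a randomized algorithm needs polynomially many calls and every deterministic algorithm needs $\exp(\Omega(\sqrt n))$.

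## 1 Introduction

For a convex function $f:\mathbb R^n\to\mathbb R$, a centre $z$ and a parameter $r>0$, consider the proximal point
$$x^*=\operatorname{Prox}_f^r(z):=\operatorname*{argmin}_y\Big\{f(y)+\frac r2\|y-z\|^2\Big\}.$$
It was introduced by Moreau [14], and its computation is the inner step of many nonsmooth optimization methods. When $f$ is a black box, the accuracy of this step is limited by the accuracy of the oracle.

Hare and Planiden [7] considered an oracle that returns exact values and vectors within distance $\varepsilon$ of the subdifferential. Their method uses the values to correct the slopes, and their error bound is $\varepsilon/r$ plus a stopping tolerance. They ask whether inexact values can also be accommodated, and point to the difficulty of choosing a correction when several errors may be responsible for an inconsistency. We address this question by finding the best accuracy that any method can reach.

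Suppose that $f$ is $K$-Lipschitz, that values are known to within $\nu>0$, and that $0<\varepsilon\le K$. For $d>0$, define
$$S_{\rm det}(d):=\min\left\{\Big(\frac{d\,\nu K^2}{r^3}\Big)^{1/4},\ d\sqrt{\frac\nu r}\right\},\qquad
S_{\rm ran}(d):=\min\left\{\Big(\frac{\sqrt d\,\nu K}{r^2}\Big)^{1/3},\ \sqrt{\frac{d\,\nu}r}\right\}.\tag{1.1}$$
Let $S$ be $S_{\rm det}$ for deterministic algorithms and $S_{\rm ran}$ for randomized ones. We prove the following bounds, in which $c,C>0$ are absolute constants.

- With a number of calls polynomial in $n$ and in the logarithms of the parameters, $x^*$ can be located to within $C\min\{\varepsilon/r,\,S(n)\}$ (Theorem 4.6).
- With $T$ calls, the worst-case error is at least $c\min\{\varepsilon/r,\,S(d)\}$, where $d=n/\ln(10T)$, provided that $d$ exceeds an absolute constant (Theorem 5.4).

The term $\varepsilon/r$ is attainable from subgradients alone, and $S(n)$ from values alone. Thus, up to logarithmic factors, combining the two does not improve the worst-case accuracy. One might have expected accurate subgradients to let $\varepsilon$ replace $K$ in (1.1). They do not.

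The bounds also measure the value of randomness. Suppose that the target distance $s$ is well below $\varepsilon/r$, and put
$$A:=\sqrt n\,\min\{K/(rs),\sqrt n\}.$$
Up to logarithmic factors, a randomized algorithm with a polynomial budget can tolerate value errors of size $rs^2/A$, and a deterministic one can tolerate only $rs^2/A^2$. This gives a superpolynomial separation between the two kinds of algorithms on a convex problem (Corollary 5.6). The corresponding bounds for minimization over a ball appear in Corollary 5.7.

**Remark 1.1.** For randomized minimization without subgradients, the tolerable error was determined by Risteski and Li [20], building on [3, 21]. Our randomized upper bounds are those known bounds, adapted to proximal points. The contributions here are the matching deterministic bounds, and lower bounds for both kinds of algorithms that hold in the presence of subgradients.

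Section 2 fixes the model. Section 3 describes the methods and their relation to earlier work. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 lists some remaining questions.

## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the closed unit ball, and $e_1,\dots,e_n$ is the standard basis. We write $\|\cdot\|_F$ for the Frobenius norm and $\operatorname{Proj}_Q$ for the projection onto a closed convex set $Q$. A convex body is a compact convex set with nonempty interior. Its *John ellipsoid* is its inscribed ellipsoid of largest volume. The constants $c$ and $C$, and those hidden in $O(\cdot)$, are absolute.

### 2.2 The oracle and the proximal point

Unless stated otherwise, $f$ is convex and $K$-Lipschitz on $\mathbb R^n$. We translate so that $z=0$ and put $h:=f+\frac r2\|\cdot\|^2$. Then
$$-rx^*\in\partial f(x^*),\qquad \|x^*\|\le K/r,\qquad h(x)-h(x^*)\ge\frac r2\|x-x^*\|^2.\tag{2.1}$$

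A *$(\nu,\varepsilon)$-oracle* for $f$ is a Borel map $x\mapsto(\tilde f(x),\tilde g(x))$ with
$$|\tilde f(x)-f(x)|\le\nu,\qquad \operatorname{dist}(\tilde g(x),\partial f(x))\le\varepsilon .$$
We assume that $\nu>0$ and $0<\varepsilon\le K$. The case $\varepsilon=K$ permits $\tilde g\equiv0$, so it is the derivative-free setting.

An algorithm knows $n,K,r,\nu,\varepsilon$ and may adaptively query any points of $\mathbb R^n$. Only oracle calls are counted. Let $E_{\rm det}(T)$ be the infimum of the numbers $s$ such that some deterministic algorithm with at most $T$ calls returns a point within distance $s$ of $x^*$, for every $f$ and every oracle. Define $E_{\rm ran}(T)$ in the same way for randomized algorithms that succeed with probability at least $2/3$.

### 2.3 Quoted results

**John's theorem** (see [1]). If $\mathbb B$ is the John ellipsoid of $Q$, there are $m=O(n^2)$ unit vectors $u_i$ and weights $c_i>0$ such that
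$$\sum_i c_iu_i=0,\qquad\sum_ic_iu_iu_i^\top=I,\qquad u_i^\top y\le1\ \text{ for all }y\in Q.\tag{2.2}$$
Taking traces gives $\sum_ic_i=n$. For $y\in Q$ we have $y=\sum_ic_i(u_i^\top y)u_i$ and
$$\sum_ic_i|u_i^\top y|=2\sum_ic_i\max\{u_i^\top y,0\}\le2n.$$
Hence
$$Q\subseteq2n\operatorname{conv}\{\pm u_1,\dots,\pm u_m\}.\tag{2.3}$$

**Grünbaum's theorem** [6]. A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Concentration on the sphere** (see [1]). If $w$ is a uniformly random unit vector, then for every fixed $x$ and $0<\xi<1$,
$$\Pr\big(|w^\top x|>\xi\|x\|\big)\le2e^{-n\xi^2/2}.\tag{2.4}$$

**Simulated annealing** [3]. Suppose that a convex $L$-Lipschitz function on $R\mathbb B$ is accessed through a fixed approximation with uniform error at most $\nu$. There is a randomized algorithm that, with probability at least $2/3$, finds a point of $R\mathbb B$ with objective error $O(n\nu)$. Its number of evaluations is polynomial in $n$ and $\ln(2+LR/\nu)$.

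## 3 Cutting with Inexact Information

### 3.1 Approximate slopes

Call $v$ an *$(\alpha,\beta)$-slope at $x$* if $\|v\|\le2K$ and
$$f(y)\ge f(x)+v^\top(y-x)-\alpha\|y-x\|-\beta\quad\text{for all }y.\tag{3.1}$$
The vector $\tilde g(x)$ is an $(\varepsilon,0)$-slope. Slopes can also be obtained from values alone.

**Lemma 3.1.** *For each $\lambda>0$, a $(6\sqrt{n\lambda\nu},\,4K^2/\lambda)$-slope at $x$ can be found deterministically with $O\big(n(1+K^2/(\lambda\nu))\big)$ values.*

*Proof.* Let $\sigma=\sqrt{\nu/\lambda}$ and $q(u)=f(x+u)-\frac\lambda2\|u\|^2$. Starting from $u=0$, evaluate $q$ at the points $u\pm\sigma e_i$. Move to one of them if the observed increase is at least $3\nu$, and otherwise stop.

Each move increases the true value by at least $\nu$, and
$$0\le q(u)-q(0)\le K\|u\|-\frac\lambda2\|u\|^2\le\frac{K^2}{2\lambda}.$$
Thus there are at most $K^2/(2\lambda\nu)$ moves, and $\|u\|\le2K/\lambda$ throughout.

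At termination put $v=\lambda u$, and take any $g\in\partial f(x+u)$. For each $i$ and both signs,
$$5\nu\ge q(u\pm\sigma e_i)-q(u)\ge\pm\sigma(g_i-v_i)-\nu/2.$$
Therefore $\|g-v\|\le6\sqrt{n\lambda\nu}$. The subgradient inequality at $x+u$ gives $f(y)\ge f(x)+g^\top(y-x)-2K\|u\|$, and (3.1) follows. ∎

The randomized counterpart is Gaussian smoothing; compare [17, 20].

**Lemma 3.2.** *Let $\sigma\ge\nu/K$ and $0<p<1$. With $O\big(n^2(K\sigma/\nu)^2/p\big)$ values, one can find a vector that is a $(2\nu/\sigma,\,2K\sigma\sqrt n)$-slope at $x$ with probability at least $1-p$.*

*Proof.* Let $\zeta$ be a standard Gaussian vector. Integration by parts gives
$$\bar g:=\mathbb E\,\nabla f(x+\sigma\zeta)=\mathbb E[f(x+\sigma\zeta)\zeta]/\sigma.$$
We have $\|\bar g\|\le K$. Averaging the subgradient inequality at $x+\sigma\zeta$ shows that $\bar g$ is a $(0,2K\sigma\sqrt n)$-slope at $x$.

Put $Y=(\tilde f(x+\sigma\zeta)-\tilde f(x))\zeta/\sigma$. Since $\mathbb E|e^\top\zeta|\le1$ for every unit vector $e$, we have $\|\mathbb EY-\bar g\|\le\nu/\sigma$. Also
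$$\mathbb E\|Y\|^2\le K^2\,\mathbb E\big[(\|\zeta\|+2)^2\|\zeta\|^2\big]=O(K^2n^2).$$
By Chebyshev's inequality, the mean of the stated number of independent copies of $Y$ is within $\nu/\sigma$ of $\mathbb EY$ with probability at least $1-p$. Its projection onto $K\mathbb B$ is then within $2\nu/\sigma$ of $\bar g$. ∎

### 3.2 The algorithm

The errors in these lemmas grow with $K$, and the following method removes that dependence. It applies to any convex function $h:\mathbb R^n\to\mathbb R$ observed through values $\tilde h$ with $|\tilde h-h|\le\nu$.

The method climbs towards a *high* point on a sphere inside the current localization set. When no further ascent is detected, convexity shows that nothing in a half-space beyond that point can be much lower.

**Algorithm.**

**Step 0:** *Input.* Take a convex body $Q_0$ and a bound $\Delta\ge\max_{Q_0}h-\min_{Q_0}h$. Set $\theta=1/(16n)$, $N=\lfloor100\,n\ln(1+\Delta/\nu)\rfloor+1$ and $k=0$.

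**Step 1:** *Frame.* Choose affine coordinates in which the John ellipsoid of $Q_k$ is $\mathbb B$. Take $u_1,\dots,u_m$ as in (2.2).

**Step 2:** *Start.* Choose $a\in\{e_1,-e_1\}$ to maximize $\tilde h(a/4)$.

**Step 3:** *Poll.* With $\Pi=I-aa^\top$, evaluate $\tilde h$ at the points
$$p_i^\pm=\tfrac14\big[(1-\theta^2)a\pm\theta\,\Pi u_i\big],\qquad i=1,\dots,m.$$

**Step 4:** *Ascent.* If a poll point $p$ satisfies $\tilde h(p)\ge\tilde h(a/4)+6\nu$, replace $a$ by $p/\|p\|$, evaluate $\tilde h(a/4)$, and return to Step 3.

**Step 5:** *Cut.* Record the point $x_k=a/4$ and set $Q_{k+1}=\{y\in Q_k:a^\top y\le1/2\}$. Increase $k$ by one. If $k<N$, return to Step 1. Otherwise output the recorded point with the least observed value.

All queries lie in $Q_0$. In the coordinates of iteration $k$, the set $Q_{k+1}$ contains $\frac12\mathbb B$, so it is again a convex body.

### 3.3 Relation to other work on inexact oracles

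Bundle methods with inexact values and subgradients are analysed in [8, 18], among others. Those results concern particular algorithmic schemes, whereas our lower bounds apply to all algorithms.

With exact values, Protasov's deterministic method [19] needs $O(n^2\log n\log(1/\delta))$ evaluations for relative error $\delta$. Recent lower bounds for exact values are due to Kerger [10] and, for randomized algorithms, to Zhang et al. [23]. In that model the question is the degree of a polynomial, and there is no limit on the accuracy. The randomized method of Lee, Sidford and Vempala [12] uses $\tilde O(n^2)$ evaluations and allows sufficiently small errors. Admissible errors for highly smooth functions are studied in [13].

Deterministic methods that tolerate inverse-polynomial errors go back to Yudin and Nemirovskii; see [16] and [5, Section 4.3]. We know of no earlier determination of the best exponent. The pyramid in Steps 3 and 4 is their idea, and the outer loop is the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [22].

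The exponent $2$ comes from polling along John's contact directions. By (2.3), the convex hull of these directions and their negatives covers $Q_k$ after dilation by $2n$. An arbitrary orthonormal stencil may need a dilation of order $n^{3/2}$, and this factor is squared in the final error. Lemma 3.1 uses the familiar principle that an unsuccessful poll bounds a gradient [11].

Our randomized lower bound hides a random direction, as do [20, 21]. Our deterministic lower bound builds a convex object after the queries are known, as do the volume bounds of Elekes [4] and of Bárány and Füredi [2]. Separations between deterministic and randomized algorithms in nonconvex nonsmooth optimization are proved in [9].

## 4 Convergence

We first convert slopes into solutions. The argument is a form of the accuracy certificates of Nemirovski, Onn and Rothblum [15], and it needs no further function values.

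**Lemma 4.1.** *Suppose that an $(\alpha,\beta)$-slope is supplied at every requested point.*

*(a) For $0<\tau\le K/r$, one can find $x$ with $\|x-x^*\|\le\alpha/r+\sqrt{\beta/r}+\tau$ using $O\big(n\ln(2K/(r\tau))\big)$ requests.*

*(b) For $R>0$ and $0<\tau\le KR$, one can find $x\in R\mathbb B$ with $f(x)\le\min_{R\mathbb B}f+2\alpha R+\beta+\tau$ using $O\big(n\ln(2KR/\tau)\big)$ requests.*

*Proof.* Let $0<\rho<1$ and $D_0=R\mathbb B$. Let $x_i$ be the centroid of $D_i$. Given a vector $\gamma_i$ with $\|\gamma_i\|\le3K$, put
$$D_{i+1}=\{y\in D_i:\gamma_i^\top(x_i-y)\ge0\}.$$
We claim that after $O(n\ln(2/\rho))$ steps there are convex weights $\pi_i$ such that
$$\sum_i\pi_i\gamma_i^\top(x_i-y)\le6KR\rho\quad\text{for all }y\in D_0.\tag{4.1}$$

If some $\gamma_i$ is zero, put all the weight on it. Otherwise, by Grünbaum's theorem, the volume falls below $\rho^n\operatorname{vol}(D_0)$ within the stated number of steps. If some $y\in D_0$ satisfied $\gamma_i^\top(x_i-y)>6KR\rho$ for all $i$, the whole set $y+\rho(D_0-y)$ would survive the cuts. This contradicts the volume bound, and the minimax theorem gives (4.1). The weights can be found from the stored data. Return $x=\sum_i\pi_ix_i$.

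Let $v_i$ be the slope supplied at $x_i$. For (a), take $R=K/r$, $\gamma_i=v_i+rx_i$ and $6KR\rho=r\tau^2$. With $t_i=\|x_i-x^*\|$, relations (2.1) and (3.1) give
$$\gamma_i^\top(x_i-x^*)\ge rt_i^2-\alpha t_i-\beta.$$
By (4.1) and Jensen's inequality, $t=\sum_i\pi_it_i$ satisfies $rt^2-\alpha t\le\beta+r\tau^2$. Since $\|x-x^*\|\le t$, part (a) follows.

For (b), take $\gamma_i=v_i$ and $6KR\rho=\tau$, and average (3.1) with the weights $\pi_i$. ∎

The next three lemmas concern one iteration of the algorithm of Section 3.2, in the coordinates chosen in Step 1. We begin by showing that the ascent ends quickly.

**Lemma 4.2.** *Throughout the iteration, $h(a/4)\ge h(0)-2\nu$. Step 4 changes $a$ at most $O\big(n^2\ln(2+\Delta/\nu)\big)$ times.*

*Proof.* Put $H=h-h(0)$. By convexity, one of the numbers $H(\pm e_1/4)$ is nonnegative, so Step 2 gives $H(a/4)\ge-2\nu$.

If $H(a/4)\ge-2\nu$ and the poll point $p$ is accepted, then $H(p)\ge H(a/4)+4\nu\ge2\nu$. Moreover,
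$$\|4p\|^2\le(1-\theta^2)^2+\theta^2\le1-\theta^2/2.$$
Convexity along the ray through $p$ gives
$$H\Big(\frac p{4\|p\|}\Big)\ge\frac{H(p)}{\|4p\|}\ge(1+\theta^2/4)H(p).$$
After $j\ge1$ changes we therefore have $2\nu(1+\theta^2/4)^j\le H(a/4)\le\Delta$. ∎

Next we bound what can be lost in a cut.

**Lemma 4.3.** *Every $y\in Q_k\setminus Q_{k+1}$ satisfies $h(y)\ge h(x_k)-2048\,n^2\nu$.*

*Proof.* Let $t=a^\top y$. Then $1/2<t\le2n$, the upper bound coming from (2.3). Define
$$b=x_k-\theta^2(y-x_k),\qquad\mu=\frac{1-\theta^2(4t-1)}{1-\theta^2}.$$
The bounds on $t$ give $1/2\le\mu\le1$, and direct substitution gives
$$\frac b\mu=\frac14\Big[(1-\theta^2)a-\frac{4\theta^2}\mu\,\Pi y\Big].$$
By (2.3) and the identity $16n\theta^2=\theta$, the vector $(4\theta^2/\mu)\Pi y$ belongs to $\theta\operatorname{conv}\{\pm\Pi u_i\}$. Thus $b$ is a convex combination of $0$ and the final poll points.

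The last poll was unsuccessful, so $h\le h(x_k)+8\nu$ at each of its points. Lemma 4.2 gives the same bound at $0$. Hence $h(b)\le h(x_k)+8\nu$. Since $(1+\theta^2)x_k=b+\theta^2y$, we obtain
$$(1+\theta^2)h(x_k)\le h(x_k)+8\nu+\theta^2h(y).$$
The result follows because $8/\theta^2=2048\,n^2$. ∎

Although the cut does not pass through the centre, it makes a fixed amount of progress.

**Lemma 4.4.** *The volume of the John ellipsoid of $Q_{k+1}$ is at most $e^{-1/100}$ times that of $Q_k$.*

*Proof.* Write the new ellipsoid as $b+M\mathbb B$, where $M$ is symmetric positive definite with eigenvalues $\lambda_j$. Suppose that $\ln\det M>-1/100$.

Since $b+Mu_i\in Q_k$, the numbers $s_i=1-u_i^\top b-u_i^\top Mu_i$ are nonnegative. By (2.2), $\sum_ic_is_i=n-\operatorname{tr}M$. Therefore
$$\sum_ic_is_i+\sum_j(\lambda_j-1-\ln\lambda_j)=-\ln\det M<\frac1{100}.$$
Every term on the left is nonnegative, so each $\lambda_j$ is less than $2$. On $(0,2]$ we have $\lambda-1-\ln\lambda\ge(\lambda-1)^2/4$. It follows that $\|M-I\|_F\le1/5$.

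Put $t_i=u_i^\top(M-I)u_i$, so that $u_i^\top b=-s_i-t_i$. By (2.2) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_ic_it_iu_i\Big\|^2\le\sum_ic_it_i^2\le\sum_ic_i\|(M-I)u_i\|^2=\|M-I\|_F^2.$$
As $b=\sum_ic_i(u_i^\top b)u_i$, we obtain $\|b\|\le1/100+1/5$. But $b+Ma\in Q_{k+1}$, which gives the contradiction
$$\frac12\ge a^\top b+a^\top Ma\ge-\frac{21}{100}+\frac45.\qquad∎$$

Together these lemmas give a bound on the error that depends neither on the shape of the domain nor on a Lipschitz constant.

**Theorem 4.5.** *Let $h:\mathbb R^n\to\mathbb R$ be convex, with oscillation at most $\Delta$ on a convex body $Q_0$. Given values with error at most $\nu$, the algorithm of Section 3.2 uses $O\big(n^5\ln^2(2+\Delta/\nu)\big)$ evaluations and returns $x\in Q_0$ with*
$$h(x)\le\min_{Q_0}h+2051\,n^2\nu.$$

*Proof.* The count follows from Lemma 4.2, the bound $m=O(n^2)$ and the choice of $N$.

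Let $\bar x$ minimize $h$ on $Q_0$, and put $\rho=\nu/(\nu+\Delta)$. On the set $D=\bar x+\rho(Q_0-\bar x)$ we have $h\le h(\bar x)+\nu$. Since $e^{-N/100}<\rho^n$, Lemma 4.4 shows that $D\not\subseteq Q_N$. Some point of $D$ is therefore removed at some iteration $k$, and Lemma 4.3 gives
$$h(x_k)\le h(\bar x)+\nu+2048\,n^2\nu.$$
Selecting the output by observed value loses at most a further $2\nu$. ∎

We can now assemble the upper bounds for proximal points.

**Theorem 4.6.** *There is an absolute constant $C$ such that, whenever $T\ge C\big[n\ln(2+K/\varepsilon+K^2/(r\nu))\big]^C$,*
$$E_{\rm det}(T)\le C\min\{\varepsilon/r,\ S_{\rm det}(n)\},\qquad E_{\rm ran}(T)\le C\min\{\varepsilon/r,\ S_{\rm ran}(n)\}.$$
*In each case the bound is attained by a method that uses only subgradients or only values.*

*Proof.* Let $s$ be the relevant minimum, and note that $s\le K/r$. We choose the method according to which term attains it.

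If $s=\varepsilon/r$, apply Lemma 4.1(a) to the slopes $\tilde g$, with $\tau=s$.

If $s=(n\nu K^2/r^3)^{1/4}\le n\sqrt{\nu/r}$, use Lemma 3.1 with $\lambda=K^2/(rs^2)$. It supplies $(6rs,4rs^2)$-slopes. Each costs $O(n^3)$ values, because $K^2/(\lambda\nu)=rs^2/\nu\le n^2$. Lemma 4.1(a) with $\tau=s$ gives error at most $9s$. Here $K/(rs)\le\sqrt n$, so $O(n\ln(2n))$ slopes suffice.

If $s=(\sqrt n\,\nu K/r^2)^{1/3}\le\sqrt{n\nu/r}$, use Lemma 3.2 with $\sigma=rs^2/(K\sqrt n)$. Then $\nu/\sigma=rs\le K$ and $K\sigma/\nu=K/(rs)\le\sqrt n$. We obtain $(2rs,2rs^2)$-slopes at polynomial cost. Choose $p$ so that all requests of Lemma 4.1(a), with $\tau=s$, succeed with probability at least $2/3$. The error is then at most $5s$.

In the two remaining cases, minimize $h=f+\frac r2\|\cdot\|^2$ on $(K/r)\mathbb B$, where it is $2K$-Lipschitz. Theorem 4.5 and (2.1) give deterministic error $O(n\sqrt{\nu/r})$. Simulated annealing and (2.1) give randomized error $O(\sqrt{n\nu/r})$. ∎

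## 5 Lower Bounds

### 5.1 A family of test functions

Fix an integer $T\ge1$ and a number $\kappa\ge1$. Put
$$d=\frac n{\ln(10T)},\qquad\xi=\frac2{\sqrt d},$$
and assume that $\xi\le1/2$. The right-hand side of (2.4) is then $1/(50T^2)$.

Both constructions start from the Huber function
$$\phi(x)=\max_{\|g\|\le2\kappa}\Big\{g^\top x-\frac{\|g\|^2}{\kappa^2}\Big\},\qquad\nabla\phi(x)=\operatorname{Proj}_{2\kappa\mathbb B}\Big(\frac{\kappa^2}2x\Big).\tag{5.1}$$
Its minimizer is the origin. We shall construct functions that resemble it at the query points but descend in an unobserved direction.

For a unit vector $w$, call a convex $2\kappa$-Lipschitz function $F$ a *$w$-valley* if
$$F(x)\ge-w^\top x\ \text{ for all }x,\qquad F(w)\le-1+3\kappa\xi.\tag{5.2}$$

**Lemma 5.1.** *If $F$ is a $w$-valley, then $\|\operatorname{Prox}_F^1(0)-w\|\le\sqrt{6\kappa\xi}$.*

*Proof.* For $x=\operatorname{Prox}_F^1(0)$, relation (5.2) gives
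$$\tfrac12\|x-w\|^2-\tfrac12\le F(x)+\tfrac12\|x\|^2\le F(w)+\tfrac12\le-\tfrac12+3\kappa\xi.\qquad∎$$

### 5.2 Hiding a valley

Against a deterministic algorithm, the function may depend on the query points. It then suffices to tilt finitely many tangent planes of $\phi$. The curvature of $\phi$ absorbs most of the resulting change in value.

**Lemma 5.2.** *For any $x_1,\dots,x_T\in\mathbb R^n$ there is a unit vector $\bar w$ with the following property. For each $w\in\{\bar w,-\bar w\}$ there is a $w$-valley $F$ such that, for all $i$,*
$$|F(x_i)-\phi(x_i)|\le\xi^2/\kappa^2,\qquad\operatorname{dist}(\nabla\phi(x_i),\partial F(x_i))\le1+2\xi.$$

*Proof.* Set $x_0=0$. By (2.4) and a union bound over at most $T^2$ pairs, there is a unit vector $w$ with
$$|w^\top(x_i-x_j)|\le\xi\|x_i-x_j\|\qquad(0\le i,j\le T).\tag{5.3}$$
This condition also holds for $-w$, and it is the only property of $w$ that we use.

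Let $g_j=\nabla\phi(x_j)$. The tangent plane of $\phi$ at $x_j$ is $\ell_j(x)=g_j^\top x-\|g_j\|^2/\kappa^2$. Call $j$ *inner* if $\|g_j\|\le\kappa$; in that case $x_j=2g_j/\kappa^2$. Define
$$P_j(x)=\begin{cases}\ell_j(x)-w^\top(x-x_j),&j\text{ inner},\\ \ell_j(x),&\text{otherwise},\end{cases}\qquad F=\max_{0\le j\le T}P_j.$$

All slopes have norm at most $2\kappa$, and $P_0(x)=-w^\top x$. Since $g_j$ is a multiple of $x_j$, relation (5.3) gives $|w^\top g_j|\le\xi\|g_j\|$. If $j$ is inner, then $P_j(w)\le\kappa\xi-1+2\xi/\kappa$. Otherwise $P_j(w)\le2\kappa\xi-1$. Thus $F$ is a $w$-valley.

For inner $j$ and $0\le t\le\kappa$, substitute $g=g_j+te$ in (5.1), where $e$ is a unit vector in the direction of $x-x_j$. This gives
$$\phi(x)\ge\ell_j(x)+t\|x-x_j\|-t^2/\kappa^2.$$
Together with (5.3), it yields
$$P_j(x_i)\le\phi(x_i)+(\xi-t)\|x_i-x_j\|+t^2/\kappa^2.\tag{5.4}$$
The planes that are not inner lie below $\phi$, and $P_i(x_i)=\phi(x_i)$. Taking $t=\xi$ in (5.4) therefore proves the bound on the values.

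If $F(x_i)=\phi(x_i)$, then $P_i$ is active at $x_i$, and its slope is within distance $1$ of $g_i$. Otherwise some inner $j$ is active, with $P_j(x_i)>\phi(x_i)$. Taking $t=2\xi$ in (5.4) gives $\|x_i-x_j\|\le4\xi/\kappa^2$, so $\|g_i-g_j\|\le2\xi$ by (5.1). The subgradient $g_j-w$ is then within distance $1+2\xi$ of $g_i$. ∎

Against a randomized algorithm, one function must withstand almost every query. This requires a value error of order $\xi/\kappa$ in place of $(\xi/\kappa)^2$.

**Lemma 5.3.** *There is a continuous function $\psi$ with the following property. For every unit vector $w$ there is a $w$-valley $F_w$ such that*
$$|F_w(x)-\psi(x)|\le8\xi/\kappa,\qquad\operatorname{dist}(\nabla\phi(x),\partial F_w(x))\le1$$
*for all $x$ in $Z_w:=\{x:|w^\top x|\le\xi\|x\|\}$.*

*Proof.* Put $v=2w/\kappa^2$ and
$$G(x)=\phi(x-v)-\frac1{\kappa^2}=\max_{\|g\|\le2\kappa}\Big\{g^\top x-\frac{\|g+w\|^2}{\kappa^2}\Big\}.$$
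The maximum is attained at $g(x)=\operatorname{Proj}_{2\kappa\mathbb B}(\kappa^2x/2-w)$. Keep only the tangent planes at points of $Z_w$:
$$F_w(x)=\sup_{y\in Z_w}\Big\{g(y)^\top x-\frac{\|g(y)+w\|^2}{\kappa^2}\Big\}.$$
This function is convex and $2\kappa$-Lipschitz. For $x\in Z_w$ we have $F_w(x)=G(x)$ and $g(x)\in\partial F_w(x)$. Projections are nonexpansive, so $\|g(x)-\nabla\phi(x)\|\le1$.

The choice $y=0$ gives $F_w(x)\ge-w^\top x$. For a general $y\in Z_w$, write $g=g(y)=t(\kappa^2y/2-w)$ with $0<t\le1$. The vector $g+tw$ is a multiple of $y$ and has norm at most $3\kappa$. Hence $g^\top w\le3\kappa\xi-t$. If $t<1$, then $\|g\|=2\kappa$, and so $\|g+w\|\ge\kappa$. In both cases $t=1$ and $t<1$, we conclude that
$$g^\top w-\|g+w\|^2/\kappa^2\le3\kappa\xi-1.$$
Thus $F_w$ is a $w$-valley.

Finally, write $\phi(x)=\Phi(\|x\|)$, where $\Phi$ is $2\kappa$-Lipschitz. Define, independently of $w$,
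$$\psi(x)=\Phi\big(\sqrt{\|x\|^2+4/\kappa^4}\big)-1/\kappa^2.$$
For $x\in Z_w$,
$$\Big|\|x-v\|-\sqrt{\|x\|^2+\|v\|^2}\Big|\le\frac{2|v^\top x|}{\sqrt{\|x\|^2+\|v\|^2}}\le\frac{4\xi}{\kappa^2}.$$
Multiplying by $2\kappa$ proves the bound on the values. ∎

### 5.3 The attainable accuracy

It remains to run an algorithm against these functions and to rescale.

**Theorem 5.4.** *Let $0<\eta\le1/2$ and $T\ge1$, and suppose that $d=n/\ln(10T)\ge(48/\eta^2)^2$. For $(E,S)=(E_{\rm det},S_{\rm det})$ and for $(E,S)=(E_{\rm ran},S_{\rm ran})$,*
$$E(T)\ge(1-\eta)\min\Big\{\frac\varepsilon r,\ \frac K{2r},\ \frac{\eta^2}{100}S(d)\Big\}.$$
*In particular, $E(T)\ge\frac1{800}\min\{\varepsilon/r,\,S(d)\}$ whenever $d\ge192^2$.*

*Proof.* We first work in the units of Section 5.1.

Run a deterministic algorithm on the answers $(\phi,\nabla\phi)$, and let $\hat x$ be its output. Apply Lemma 5.2 to its queries, choosing the sign of $w$ so that $w^\top\hat x\le0$. Define an oracle for $F$ that gives these answers at the query points, and gives the exact value and the least-norm subgradient elsewhere. This is a $(\xi^2/\kappa^2,\,1+2\xi)$-oracle, and on it the algorithm again returns $\hat x$.

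Run a randomized algorithm on the answers $(\psi,\nabla\phi)$, and draw $w$ independently and uniformly from the sphere. By (2.4), all queries lie in $Z_w$ with probability at least $49/50$. By symmetry, $w^\top\hat x\le0$ with probability at least $1/2$. Hence, for some fixed $w$, the two events hold together with probability at least $12/25>1/3$. Define an oracle for $F_w$ that returns $(\psi,\nabla\phi)$ on $Z_w$ and exact information elsewhere. This is an $(8\xi/\kappa,\,1)$-oracle, and on those events the run is unchanged.

In either case, $w^\top\hat x\le0$ implies $\|\hat x-w\|\ge1$. By Lemma 5.1, the error is at least $1-\sqrt{6\kappa\xi}$.

Now let $s$ be $1-\eta/2$ times the minimum in the statement, and choose
$$\kappa=\min\Big\{\frac K{2rs},\ \frac{\eta^2}{24\xi}\Big\}.$$
The hypothesis gives $\xi\le\eta^2/24$, so $\kappa\ge1$. Replace each test function $F$ by $f(x)=rs^2F(x/s)$, and rescale the queries and answers accordingly. Then $f$ is $K$-Lipschitz and $\operatorname{Prox}_f^r(0)=s\operatorname{Prox}_F^1(0)$. The subgradient error is at most $(1+2\xi)rs\le\varepsilon$.

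The value errors in the deterministic and randomized cases are at most
$$\frac{rs^2\xi^2}{\kappa^2}=\max\Big\{\frac{16r^3s^4}{dK^2},\ \frac{96^2rs^2}{\eta^4d^2}\Big\}\quad\text{and}\quad
\frac{8rs^2\xi}\kappa=\max\Big\{\frac{32r^2s^3}{\sqrt d\,K},\ \frac{768\,rs^2}{\eta^2d}\Big\},$$
respectively. Each is at most $\nu$, by (1.1) and the inequality $s\le\eta^2S(d)/100$.

Since $\sqrt{6\kappa\xi}\le\eta/2$, the output is at distance at least $(1-\eta/2)s$ from $x^*$. The first assertion follows because $(1-\eta/2)^2\ge1-\eta$. For the second, take $\eta=1/2$ and use $\varepsilon\le K$. ∎

When the subgradients are the better source of information, the quantity $\varepsilon/r$ that appears in [7] is optimal even in its leading constant.

**Corollary 5.5.** *Under the hypotheses of Theorem 5.4, suppose that $\varepsilon\le K/2$, $\varepsilon/r\le\eta^2S(d)/100$ and $T\ge Cn\ln(2K/(\eta\varepsilon))$. Then*
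$$(1-\eta)\frac\varepsilon r\le E(T)\le(1+\eta)\frac\varepsilon r.$$

*Proof.* The lower bound is Theorem 5.4. For the upper bound, apply Lemma 4.1(a) to $\tilde g$ with $\tau=\eta\varepsilon/r$. ∎

The next choice of parameters separates the two kinds of algorithms.

**Corollary 5.6.** *Let $K=r=1$, $\varepsilon=n^{-1/2}$ and $\nu=n^{-3}$. A randomized algorithm with polynomially many calls finds $x^*$ to within $O(1/n)$, with probability at least $2/3$. For each fixed $B>0$ there is $c_B>0$ such that, for all large $n$, every deterministic algorithm that guarantees error at most $B/n$ needs at least $\exp(c_B\sqrt n)$ calls.*

*Proof.* We have $S_{\rm ran}(n)\le1/n$, so Theorem 4.6 gives the first assertion. For $d\le n$ we have $S_{\rm det}(d)=dn^{-3/2}\le\varepsilon$. By Theorem 5.4, an error of at most $B/n$ forces
$$n/\ln(10T)\le\max\{192^2,\ 800B\sqrt n\}.\qquad∎$$

Finally, the same arguments determine the attainable objective error in minimization. For $R>0$, put
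$$G_{\rm det}(d)=\min\big\{\varepsilon R,\ (d\nu K^2R^2)^{1/3},\ d^2\nu\big\},\qquad G_{\rm ran}(d)=\min\big\{\varepsilon R,\ (\sqrt d\,\nu KR)^{1/2},\ d\nu\big\}.$$

**Corollary 5.7.** *Consider minimizing $f$ over $R\mathbb B$ in the oracle model of Section 2.2. Let $G=G_{\rm det}$ for deterministic algorithms, and let $G=G_{\rm ran}$ for randomized algorithms with success probability $2/3$.*

*(a) Objective error $CG(n)$ is attainable with a number of calls polynomial in $n$ and $\ln(2+K/\varepsilon+KR/\nu)$.*

*(b) If $d=n/\ln(10T)\ge144$, no algorithm with $T$ calls guarantees objective error less than $G(d)/1152$.*

*Proof.* For (a), put $\delta=G(n)$ and argue as in Theorem 4.6. If the first term attains the minimum, apply Lemma 4.1(b) to $\tilde g$ with $\tau=\delta$. If the second term does, use Lemma 3.1 with $\lambda=K^2/\delta$, or Lemma 3.2 with $\sigma=\delta/(K\sqrt n)$. These supply $(6\delta/R,4\delta)$-slopes and $(2\delta/R,2\delta)$-slopes, to which Lemma 4.1(b) again applies. Their cost is polynomial because $K^2/(\lambda\nu)\le n^2$ and $K\sigma/\nu\le\sqrt n$, respectively. If the third term attains the minimum, use Theorem 4.5 or simulated annealing.

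For (b), put $\delta=G(d)/576$ and $\kappa=\min\{KR/(2\delta),\,1/(6\xi)\}$, so that $\kappa\ge1$. Use the oracles constructed in the proof of Theorem 5.4, now with $f(x)=\delta F(x/R)$. This function is $K$-Lipschitz, and the subgradient error is at most $2\delta/R\le\varepsilon$. The two value errors are at most
$$\max\Big\{\frac{16\delta^3}{dK^2R^2},\ \frac{576\,\delta}{d^2}\Big\}\quad\text{and}\quad\max\Big\{\frac{32\delta^2}{\sqrt d\,KR},\ \frac{192\,\delta}d\Big\},$$
respectively, and each is at most $\nu$. Whenever $w^\top\hat x\le0$, relation (5.2) gives $f(\hat x)\ge0$, whereas $f(Rw)\le-\delta/2$. ∎

## 6 Conclusion

For Lipschitz convex functions in high dimension, we have found, up to logarithmic factors, the accuracy with which polynomially many inexact oracle calls can locate a proximal point. In the worst case, and up to those factors, no rule for reconciling inexact values with inexact subgradients improves on using the better of the two. Lemma 5.2 shows why a consistency check need not help. Every answer received there is an exact value and gradient of the convex function $\phi$, so there is no inconsistency to correct.

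Three questions remain. The first is whether the upper bounds hold with $n/\ln T$ in place of $n$. This would remove the logarithmic gaps and settle larger budgets as well.

The second concerns cost. We have counted only oracle calls, and have not tried to minimize their number or the constants. The fewest calls needed near the limiting accuracy is not determined here, and subgradients may reduce that number even where they cannot improve the accuracy.

The third concerns structure. The function in Lemma 5.2 has about as many pieces as the algorithm has queries. It remains open whether maxima of a few smooth functions, such as the test problems in [7], allow deterministic algorithms to tolerate larger errors.
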